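# Spectral Pruning for Gated Recurrent Neural Networks: A Square-Root Law in the Memory Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral pruning compresses a recurrent neural network (RNN) by keeping a few hidden nodes and reconstructing the others from them. Its known error bound covers only Elman networks and in general grows exponentially with the sequence length. We determine, for fixed accuracy and up to logarithms, how many nodes such pruning needs for gated networks, including the long short-term memory (LSTM). Let $N$ be the degrees of freedom of the hidden states under small perturbations, and let $\tau$ be the memory length of the cells. If Gaussian noise is added to the reconstruction, then $\widetilde O(N\sqrt\tau)$ cells reproduce a slightly perturbed run of the trained network. The bound assumes no contraction, is independent of the width and the weight norms, and is logarithmic in the sequence length. Conversely, every reconstruction rule needs $\widetilde\Omega(N\sqrt\tau)$ cells in the worst case. A reconstruction matrix without noise needs $\widetilde\Omega(\tau)$ cells even when $N\le2$.

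## 1 Introduction

Gated RNNs such as the LSTM [11] and the gated recurrent unit (GRU) [5] store information in their cells for many time steps. Removing whole cells is a direct way to reduce their cost [16, 24]. The difficulty is that the error caused by a removal is fed back into the remaining cells, which can store it as well.

Furuya et al. [9] adapted the spectral pruning of Suzuki et al. [21] to Elman networks. They reconstruct the hidden state linearly from selected nodes, and relate the number of nodes to the *degrees of freedom* of the hidden-state covariance. Their bound contains a factor that is in general exponential in the sequence length $T$ (Theorem F.1 in [9]). They left the LSTM as an open problem and pointed to its product operations as the obstacle.

In this paper, we show that these products change the answer. The retained cells form a sample from the population of all cells, and each time step uses this sample to estimate a population average. A gated cell can multiply the estimate by its own input and accumulate the result. It can thereby detect that it belongs to the sample and stop behaving like the removed cells. The cost of preventing this is governed by the time $\tau$ over which a cell remembers. One may always take $\tau=T$, and Elman networks have $\tau=1$.

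Our upper bound concerns the *backward error*. The compressed network computes exactly what the trained network would compute if its hidden state were perturbed by at most $\eta$ at every step. This statement is meaningful for non-contractive networks, and it bounds the output error whenever the trained network tolerates such perturbations.

Our contributions are as follows, where $\eta$ is fixed and tildes hide logarithms.

- Spectral pruning with noise achieves backward error $\eta$ with $\widetilde O(N\sqrt\tau)$ cells (Theorem 4.5). This yields a generalization error bound that depends on $T$ only logarithmically for given $N$ and $\tau$ (Theorem 4.7).
- Every reconstruction rule needs $\widetilde\Omega(N\sqrt\tau)$ cells, even for very stable LSTMs. The rule may be nonlinear, randomized and history dependent, and the readout may be retrained arbitrarily (Theorem 5.1).
- For reconstruction by a matrix, as in [9], the optimal dependence on the memory length is $\tau$ rather than $\sqrt\tau$ (Proposition 4.6 and Theorem 5.2). Under eigenvalue decay $j^{-\alpha}$, the dependence disappears for $\alpha>2$ and remains polynomial for $1<\alpha<2$ (Corollary 5.3).

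## 2 Related Works

Structured pruning of gated and linear recurrent models has been developed mainly through experiments [16, 18, 24]. The analyses of spectral pruning [9, 21] use the leverage-score sampling of Bach [1], and propagate a one-step error through Lipschitz constants. Contraction is the usual assumption that keeps such errors bounded [17]. We do not propagate errors in this way. Our use of perturbed hidden states is related to the all-layer margin [23].

Our analysis draws on adaptive data analysis. There, differential privacy allows $T$ adaptive queries to be answered from about $\sqrt T$ samples [2, 6], and interactive fingerprinting codes give lower bounds [10, 20]. These upper bounds deteriorate polynomially with $T$. The closest work is that of Zrnic and Hardt [25]. For analysts with fading memory, they obtain a sample size that is logarithmic in $T$ and *linear* in the memory length. They also explain why privacy composition does not give a quadratic improvement: the state at the start of a time window may already depend strongly on the sample. Proposition 4.6 is essentially their argument. Proposition 4.1 obtains the square root for gated networks by using the fact that each cell carries only a scalar state into the window.

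Several tools are borrowed. The upper bound combines Maurey's sampling argument, sample compression [15], and a mixture inequality of the kind used in Bayesian regret bounds [12]. Lemma 4.3 is a variant of the Kiefer–Wolfowitz equivalence theorem [13]. Identity (E.1) is a fingerprinting lemma in the sense of [4, 7], and we implement the resulting attack inside a standard LSTM. That noise makes the sample complexity of RNNs logarithmic in $T$ is due to Fathollah Pour and Ashtiani [8]. The positive half of Corollary 5.3 is an application of a theorem of Krieg and Ullrich [14].

## 3 Pruning Algorithm

For $v\in\mathbb R^m$, write $\|v\|_m:=m^{-1/2}\|v\|_2$. Let $\mathrm{sg}(a):=1/(1+e^{-a})$. The letter $C$ denotes sufficiently large absolute constants.

A *gated RNN* with $m$ cells and input $X=(x_t)_{t=1}^T$, $x_t\in\mathbb R^{d_x}$, is given by $c_0=v_0=0$ and
$$
c_{t,j}=f_j(x_t,v_{t-1})\,c_{t-1,j}+u_j(x_t,v_{t-1}),\qquad h_{t,j}=\omega_j(x_t,v_{t-1},c_{t,j}),\tag{3.1}
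$$
with output $y_t=W^ov_t+b^o\in\mathbb R^{d_y}$. Here $f_j,u_j,\omega_j$ are measurable with values in $[-1,1]$, and $\omega_j$ is $1$-Lipschitz in its last argument. The trained network $\widehat{\mathcal R}$ uses the feedback $v_t=h_t$. We denote its hidden states and outputs by $\widehat h_t$ and $\widehat y_t$.

In the LSTM, $u_j=i_jg_j$ and $\omega_j=o_j\tanh c$. The gates $f_j,i_j,o_j$ are obtained by applying $\mathrm{sg}$, and $g_j$ by applying $\tanh$, to affine functions of $(x_t,v_{t-1})$. The GRU with its reset gate applied after the matrix product also has the form (3.1). So do Elman networks with bounded activations, for which $f_j=0$.

**(i) Runs and memory.** Any sequence $v_1,\dots,v_T$ determines states through (3.1), and we call the result a *run*. It is an *$\eta$-run* if $\|v_t-h_t\|_m\le\eta$ for all $t$. A run has *memory $\tau\in\mathbb N$ up to time $t$* if
$$
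\prod_{l=a+1}^{a+\tau}|f_j(x_l,v_{l-1})|\le\frac12\qquad\text{for all } j\in[m],\ 1\le a\le t-\tau .
$$
This condition is vacuous for $\tau=T$. It restricts only the forget gates, so the feedback loop may still be expanding or multistable.

**(ii) Reconstruction rules.** A *reconstruction rule* keeps a set $J\subset[m]$ of cells and computes $v_t$ from $h_{1,J},\dots,h_{t,J}$ and a random seed. The set and the rule may depend on the network, the input distribution and the seed, but not on the input being processed. Only the cells in $J$ are evaluated. The remaining coordinates of $h_t$, defined by (3.1), describe what the removed cells would do. The method of [9] is a *linear rule*, that is, $v_t=Ah_{t,J}$ for a matrix $A$.

**(iii) Degrees of freedom.** Fix a nonempty set $\mathcal X$ of inputs, such as the training inputs. Let $\mathcal H_\eta\subset[-1,1]^m$ be the closure of the set of hidden states that occur in $\eta$-runs on $\mathcal X$. For a probability measure $\nu$ on $\mathcal H_\eta$, put $\Sigma_\nu:=\frac1m\int hh^\top d\nu(h)$. For $\lambda>0$, define
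$$
N_\eta(\lambda):=\max_\nu\ \mathrm{Tr}\big[\Sigma_\nu(\Sigma_\nu+\lambda I)^{-1}\big].\tag{3.2}
$$
Up to normalization, the degrees of freedom in [9] are the same trace with $\nu$ the empirical law of the unperturbed states. Our quantity is at least as large, because it also accounts for the nearby states that a compressed network may visit.

Let $\Sigma$ be a maximizer in (3.2). The *spectral subspace* is spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$, or by one top eigenvector if there are none.

**(iv) Compressed RNNs.** Let the columns of $U\in\mathbb R^{m\times k}$ span a chosen subspace, with $U^\top U=mI$. Let $P:=UU^\top/m$ be the orthogonal projection, and let $U_j\in\mathbb R^k$ be the $j$-th row of $U$. For $\eta\in(0,1]$ and $\beta\in(0,1)$, set
$$
q_j:=\frac{1+\|U_j\|_2^2/k}{2m},\qquad G_j:=\frac{U_j}{mq_j},\qquad k_*:=k+\log\frac{3T}\beta,\qquad \sigma:=\frac{\eta}{14\sqrt{k_*}} .
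$$

> **Algorithm 1 (Spectral pruning with noise).**
>
> **Require:** a gated RNN, $U$, $\eta$, $\beta$, and a number $m^\sharp$ of cells.
>
> 1. Draw $j_1,\dots,j_{m^\sharp}$ i.i.d. from $q$. Repeat the draw until
> $$\frac1{m^\sharp}\sum_iG_{j_i}G_{j_i}^\top\preceq4I.\tag{3.3}$$
> 2. Return the network $\mathcal R^\sharp$ that keeps these cells and uses
> $$z_t=\frac1{m^\sharp}\sum_iG_{j_i}h_{t,j_i}+\sigma\xi_t,\qquad v_t=Uz_t,$$
> where the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^k$.

**Remark 3.1.** The matrix $U$ can be merged into the recurrent and output weights. A compressed LSTM is therefore an LSTM with at most $m^\sharp$ cells and a $k$-dimensional projection layer [19], to which noise is added.

## 4 Error Bounds for Compressed RNNs

### 4.1 Error bound for a general subspace

The following estimate is the core of the paper. It holds for every gated RNN and every $U$.

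**Proposition 4.1.** *Fix an input $X$ and $\tau\in\mathbb N$, and let*
$$
m^\sharp\ge C\eta^{-3}k_*\sqrt\tau\,\log(2k_*\tau/\eta).\tag{4.1}
$$
*With probability at least $1-\beta$, the run of Algorithm 1 satisfies $\|v_t-Ph_t\|_m\le\eta/2$ at every time $t\le T$ up to which it has memory $\tau$.*

The state $h_t$ is essentially determined by the last $\widetilde O(\tau)$ feedback vectors. We show that their joint density is dominated, up to a factor $e^{\widetilde O(r)}$, by a mixture of densities that each involve only $r\approx k_*\sqrt\tau/\eta$ retained cells. This holds whatever information about the sample the network has acquired earlier. Under each of these densities, the other retained cells are a fresh sample. The proof is in Appendix A.

**Remark 4.2.** For an LSTM, let $W$ stack the recurrent and output matrices, and let $U$ span its top $k$ right singular vectors. At the times covered by Proposition 4.1,
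$$
m^{-1/2}\|W(v_t-h_t)\|_2\le\tfrac12\eta\|W\|_{op}+\|W\|_F/\sqrt k .
$$
Hence, under Frobenius norm bounds as in [9], the error in the preactivations is controlled without any assumption on the covariance.

### 4.2 Error bound for RNNs compressed with spectral pruning

From now on, $U$ spans the spectral subspace.

**Lemma 4.3.** *We have $k\le\max\{1,2N_\eta(\lambda)\}$, and $\|h-Ph\|_m^2\le4\lambda N_\eta(\lambda)$ for all $h\in\mathcal H_\eta$.*

**Assumption 4.4.** **(i)** Every $\eta$-run on $\mathcal X$ has memory $\tau$ up to time $T$. **(ii)** The number $N:=N_\eta(\lambda)$ satisfies $16\lambda N\le\eta^2$.

For every network, (i) holds with $\tau=T$ and (ii) holds for sufficiently small $\lambda$. Thus the assumption only fixes the parameters in the bound. Put $N_*:=N+\log(3T/\beta)$.

**Theorem 4.5.** *Let Assumption 4.4 hold, and let*
$$
m^\sharp\ge C\eta^{-3}N_*\sqrt\tau\,\log(2N_*\tau/\eta).
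$$
*Then, for each $X\in\mathcal X$, the run of $\mathcal R^\sharp$ is an $\eta$-run of the trained network with probability at least $1-\beta$.*

Without noise, Algorithm 1 is a linear rule, and $\sqrt\tau$ is replaced by $\tau$.

**Proposition 4.6.** *Let Assumption 4.4 hold, and let $f_j,u_j,\omega_j$ be $K$-Lipschitz in $v$ with respect to $\|\cdot\|_m$, where $K\ge1$. The conclusion of Theorem 4.5 holds with $\sigma=0$ if $m^\sharp\ge C\eta^{-2}N_*\tau\log^2(2KN_*\tau/\eta)$.*

These three statements are proved in Appendix B.

Next, let $(X^i,Y^i)_{i=1}^n$ be i.i.d. training data. Consider LSTMs whose weights, biases and input entries are bounded in absolute value by $R\ge1$. Let the loss $\psi(Y,y)\in[0,1]$ be $R$-Lipschitz in the output sequence $y$ for the norm $\max_t\|y_t\|_2$. Let $\Psi(\mathcal R^\sharp)$ be the expected loss over fresh data and noise, and define the robust training error
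$$
\widehat\Psi_\eta(\widehat{\mathcal R}):=\frac1n\sum_{i=1}^n\ \sup_{\eta\text{-runs on }X^i}\psi(Y^i,y).
$$

**Theorem 4.7.** *Fix $m,T,R,\eta,\beta$, and put $Q:=2mnTRd_xd_y/(\eta\beta)$. With probability at least $1-\beta$ over the data, the following holds for all such LSTMs and all $\lambda$, $\tau$ and $m^\sharp\le m$ that satisfy the hypotheses of Theorem 4.5 with $\mathcal X=\{X^1,\dots,X^n\}$:*
$$
E_J\Psi(\mathcal R^\sharp)\le\widehat\Psi_\eta(\widehat{\mathcal R})+\beta+C\sqrt{\frac{\big(m^\sharp(k+d_x)+d_yk\big)\log Q}{n}} .
$$

The proof is in Appendix C. The parameter $\eta$ governs a bias-variance tradeoff, and $m$, $T$ and $R$ appear explicitly only in logarithms.

## 5 Lower Bounds

Our lower bounds concern the output error
$$
D:=\Big(\frac1T\sum_{t=1}^T\|y_t^\sharp-\widehat y_t\|_2^2\Big)^{1/2},
$$
and they hold for networks that are very insensitive to perturbations. Call an LSTM *$(k,\delta)$-stable on $\mathcal X$* if:

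1. all points of $\mathcal H_1$ are within $\|\cdot\|_m$-distance $\delta$ of one $k$-dimensional subspace;
2. for every $\eta\le1$, every $\eta$-run on $\mathcal X$ satisfies $\|h_t-\widehat h_t\|_m\le\eta+2\delta$ for all $t$;
3. $\|W^ov\|_2\le\|v\|_m$ for all $v$.

By the first property, the eigenvalues of $\Sigma_\nu$ beyond the $k$-th sum to at most $\delta^2$. Hence, for $\eta\le1$,
$$
N_\eta(\lambda)\le k+\min\{m,\delta^2/\lambda\}.\tag{5.1}
$$
So for $\delta\le1/6$, Theorem 4.5 applies with $\lambda=\delta^2/k$, $N\le2k$ and $\eta=6\delta$. For fixed $\delta$, it gives $D\le14\delta$ with probability at least $1-\beta$ from $\widetilde O(k\sqrt\tau)$ cells. This remains true if $v_t$ is projected onto the ball $\|v\|_m\le2$, which leaves $\eta$-runs unchanged.

Below, $c_0,\delta_0>0$ are small absolute constants.

**Theorem 5.1.** *Let $0<\delta\le\delta_0$, $k\in\mathbb N$ and $T=\tau\in3\mathbb N$. There are a distribution on a set $\mathcal X$ of inputs and an LSTM that is $(2k,\delta)$-stable on $\mathcal X$ with the following property. Take any reconstruction rule with $\|v_t\|_m\le2$ and*
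$$
|J|\le c_0\,\delta^2\,\frac{k\sqrt\tau}{\log\tau},
$$
*and let $y_t^\sharp$ be any measurable function of $h_{1,J},\dots,h_{t,J}$ and the seed. Then $E\min\{1,D\}\ge c_0$.*

For small fixed $\delta$ and $\beta$, Theorems 4.5 and 5.1 show that the optimal number of cells is $\widetilde\Theta(N\sqrt\tau)$. Linear rules cannot attain it.

**Theorem 5.2.** *Let $0<\delta\le\delta_0$ and $T=\tau\ge2$ satisfy $\delta^2\tau\ge C\log\tau$. There are an input $X$ and an LSTM with $m\le\tau$ cells and $\tau$-Lipschitz gates that is $(1,\delta)$-stable on $\{X\}$, such that every linear rule with*
$$
|J|\le c_0\,\delta^2\,\frac{\tau}{\log\tau}
$$
*and output $y_t^\sharp=W^ov_t+b^o$ has $D\ge1/4$.*

In this example, a single cell already has mean squared reconstruction error $O(\log\tau/\tau)$ along the unperturbed run. Thus a small input information loss in the sense of [9] does not by itself control the error of a pruned LSTM.

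So far we have used the degrees of freedom at one scale $\lambda$. Information at all scales leads to a threshold.

**Corollary 5.3.** *Consider gated RNNs with $N_1(\lambda)\le2\lambda^{-1/\alpha}$ for all $\lambda\in(0,1]$, which corresponds to eigenvalue decay $j^{-\alpha}$.*

1. *If $\alpha>2$, then for every $\eta\in(0,1]$ some linear rule produces an $\eta$-run on every $X\in\mathcal X$, with $|J|$ bounded in terms of $\alpha$ and $\eta$ only.*
2. *If $1<\alpha<2$, then for all large $\tau$ there is such an LSTM, $(1,\delta_0)$-stable and with $T=\tau$, for which every linear rule with $D<1/4$ keeps more than $c_0\tau^{2-\alpha}/\log\tau$ cells.*

The proofs are in Appendices D–F.

## Future Work

Our bounds match for fixed accuracy, and we do not claim that the factor $\eta^{-3}$ is optimal. We have not addressed efficient computation of the maximizer in (3.2), although Proposition 4.1 applies to any subspace used in its place. The lower bounds use wide networks with high-dimensional inputs, and they assume that the retained cells receive a common reconstruction $v_t$ through their original weights. Whether unrestricted retraining can beat $N\sqrt\tau$ remains open. The benefit of noise should also be tested on trained models.

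# Appendix

## A Proof of Proposition 4.1

Write $s:=m^\sharp$, $\epsilon:=\eta/2$ and $\mathbf j:=(j_1,\dots,j_s)$. We take $\mathbf j$ to be i.i.d., let $\mathcal G$ be the event (3.3), and condition on $\mathcal G$ at the end. For $j\sim q$ and $b\in\mathbb R^m$, the definitions give
$$
\|G_j\|_2\le\sqrt k,\qquad E[G_jG_j^\top]\preceq2I,\qquad E[G_jb_j]=U^\top b/m .
$$

We use the matrix Chernoff inequality [22]. If independent positive semidefinite $k\times k$ matrices have norms at most $B$, and their sum has mean $\preceq\mu I$, then the sum has norm at least $2\mu$ with probability at most $k(e/4)^{\mu/B}$. With $\mu=2s$ and $B=k$, this gives $\Pr(\mathcal G)\ge1/2$ whenever $s\ge2k\log(2k)$, which follows from (4.1).

Define the linear map
$$
\Delta(b):=\frac1s\sum_{i=1}^sG_{j_i}b_{j_i}-\frac{U^\top b}m .
$$
Then $\|v_t-Ph_t\|_m=\|\Delta(h_t)+\sigma\xi_t\|_2$. On $\mathcal G$, for all $a\in\mathbb R^s$ and $b\in\mathbb R^m$,
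$$
\Big\|\frac1s\sum_ia_iG_{j_i}\Big\|_2\le\frac{2\|a\|_2}{\sqrt s},\qquad\|\Delta(b)\|_2\le3\|b\|_\infty.\tag{A.1}
$$

**Lemma A.1.** *Fix $b\in[-1,1]^m$ and $I\subset[s]$ with $|I|\le\epsilon^2s/144$. Conditionally on any values of $(j_i)_{i\in I}$,*
$$
\Pr\big(\mathcal G\text{ and }\|\Delta(b)\|_2>\epsilon/2\big)\le5^ke^{-\epsilon^2s/768}.
$$

*Proof.* On $\mathcal G$, the centered terms with $i\in I$ contribute at most $2\sqrt{|I|/s}+|I|/s\le\epsilon/4$ to $\|\Delta(b)\|_2$. Take a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. On the event in question, there is $w$ in the net such that $Y_i:=\langle w,G_{j_i}\rangle b_{j_i}$ satisfies
$$
\sum_{i\notin I}(Y_i-EY_i)>\epsilon s/8,\qquad\sum_{i\notin I}Y_i^2\le4s .
$$
Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, and $EY_i^2\le2$, we have
$$
E\exp\big(\theta(Y_i-EY_i)-\theta^2Y_i^2/2\big)\le e^{\theta^2}.
$$
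By Markov's inequality, the probability for a fixed $w$ is at most $\exp(-\theta\epsilon s/8+3\theta^2s)$. Choose $\theta=\epsilon/48$. ∎

**Step 1: Reduction to a window.** Fix $t$, and let $\mathcal M_t$ be the event that the run has memory $\tau$ up to time $t$. On $\mathcal M_t$, unrolling (3.1) gives $|c_{l,j}|\le\sum_{a\ge0}2^{-\lfloor a/\tau\rfloor}=2\tau$ for $l\le t$. Put
$$
L:=\tau\lceil\log_2(24\tau/\epsilon)\rceil,\qquad t_0:=\max\{t-L,1\},\qquad\mathbf z:=(z_{t_0},\dots,z_{t-1}).
$$

A *label* is a point $\ell=(c,h)$ of $\mathcal L:=[-2\tau,2\tau]\times[-1,1]$. For $t_0\le l\le t$, let $H_l(j,\ell;\mathbf z)$ be the output at time $l$ of cell $j$, started from state $c$ and output $h$ at time $t_0$ and driven by $Uz_{t_0},\dots,Uz_{l-1}$. This is a deterministic function with values in $[-1,1]$. For fixed $\mathbf z$, the recursion for the state is affine with slope of modulus at most $1$. Hence $H_l$ is $1$-Lipschitz in $\ell$ for the supremum norm.

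Define $b_j(\mathbf z):=H_t(j,\bar\ell_j;\mathbf z)$, where $\bar\ell_j=(0,0)$ if $t_0>1$, and $\bar\ell_j=(c_{1,j},h_{1,j})$ if $t_0=1$. In both cases $\bar\ell_j$ is deterministic. On $\mathcal M_t$,
$$
\|h_t-b(\mathbf z)\|_\infty\le2\tau\,2^{-L/\tau}\le\epsilon/12.\tag{A.2}
$$
Let $\mathcal B$ be the set of pairs $(\mathbf j,\mathbf z)$ for which (3.3) holds and $\|\Delta(b(\mathbf z))\|_2>\epsilon/2$.

**Step 2: Domination by a small subsample.** Condition on $\mathbf j$ and $\xi_1,\dots,\xi_{t_0-1}$. This fixes the pairs $\ell_i:=(c_{t_0,j_i},h_{t_0,j_i})$. We may assume that they lie in $\mathcal L$, since otherwise $\mathcal M_t$ fails. Let $\varphi$ be the density of $\sigma\xi_1$. The conditional density of $\mathbf z$ is
$$
p(\mathbf z)=\prod_{l=t_0}^{t-1}\varphi(z_l-M_l),\qquad M_l:=\frac1s\sum_{i=1}^sG_{j_i}H_l(j_i,\ell_i;\mathbf z).
$$

Let $r:=\lceil k_*\sqrt\tau/\eta\rceil$. Choose a grid $\mathcal L_r\subset\mathcal L$ of $2\tau r^2$ points such that each label is within $1/r$ of the grid. For $I=(i_1,\dots,i_r)\in[s]^r$ and $\ell'\in\mathcal L_r^r$, define
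$$
p_{I,\ell'}(\mathbf z):=\prod_{l=t_0}^{t-1}\varphi(z_l-M_l'),\qquad M_l':=\frac1r\sum_{a=1}^rG_{j_{i_a}}H_l(j_{i_a},\ell_a';\mathbf z).
$$
This is a probability density, because $M_l'$ depends only on $z_{t_0},\dots,z_{l-1}$. For fixed $I$ and $\ell'$, it depends on $\mathbf j$ only through $j_{i_1},\dots,j_{i_r}$.

Now fix a point $\mathbf z$ with $\|z_l-M_l\|_2\le1$ for all $l$. Draw $I$ uniformly, and let $\ell_a'$ be a grid point nearest to $\ell_{i_a}$. Then $M_l'$ is an average of $r$ i.i.d. vectors of norm at most $\sqrt k$, and $\|E_IM_l'-M_l\|_2\le\sqrt k/r$. Therefore
$$
E_I\|z_l-M_l'\|_2^2\le\Big(\|z_l-M_l\|_2+\frac{\sqrt k}r\Big)^2+\frac kr\le\|z_l-M_l\|_2^2+\frac{4k}r .
$$
Summing over $l$ gives $E_I\log p_{I,\ell'}(\mathbf z)\ge\log p(\mathbf z)-2kL/(r\sigma^2)$. We apply Jensen's inequality, and then bound the term with the chosen $\ell'$ by the sum over all $\ell'$:
$$
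p(\mathbf z)\le\exp\Big(\frac{2kL}{r\sigma^2}\Big)\,E_I\sum_{\ell'\in\mathcal L_r^r}p_{I,\ell'}(\mathbf z).\tag{A.3}
$$
The right-hand side no longer depends on the history before the window.

**Step 3: Conclusion.** Let $\mathcal E$ be the event that $\|\sigma\xi_l\|_2\le\epsilon/4$ for all $l\le T$. On $\mathcal E\cap\mathcal M_t$, inequality (A.3) applies to the realized $\mathbf z$.

Fix $I$ and $\ell'$. Draw $\mathbf j$ i.i.d., and then draw $\mathbf z$ from $p_{I,\ell'}$. Given $\mathbf z$ and the entries of $\mathbf j$ indexed by $I$, the other entries are still i.i.d. Since (4.1) gives $r\le\epsilon^2s/144$, Lemma A.1 applies to $b(\mathbf z)$. Integrating (A.3) over $\mathcal B$, we obtain
$$
\Pr\big(\mathcal E\cap\mathcal M_t\cap\{(\mathbf j,\mathbf z)\in\mathcal B\}\big)\le\exp\Big(\frac{2kL}{r\sigma^2}+r\log(2\tau r^2)+k\log5-\frac{\epsilon^2s}{768}\Big).
$$
Each positive term in the exponent, as well as $\log(3T/\beta)$, is at most an absolute constant times $r\log(2k_*\tau/\eta)$. By (4.1), the probability is at most $\beta/(3T)$.

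Gaussian concentration [3] gives $\Pr(\|\xi_l\|_2>\sqrt k+\sqrt{2x})\le e^{-x}$. For $x=\log(3T/\beta)$, we have $\sigma(\sqrt k+\sqrt{2x})\le\sigma\sqrt{3k_*}\le\epsilon/4$. Thus $\Pr(\mathcal E^c)\le\beta/3$, and $\mathcal E$ is independent of $\mathcal G$.

Take a union bound over $t$ and condition on $\mathcal G$. Except with probability $\beta/3+2\beta/3$, every $t$ for which $\mathcal M_t$ holds satisfies, by (A.1) and (A.2),
$$
\|v_t-Ph_t\|_m\le\|\Delta(b(\mathbf z))\|_2+3\|h_t-b(\mathbf z)\|_\infty+\|\sigma\xi_t\|_2\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\frac\eta2.\qquad∎
$$

## B Proofs of Lemma 4.3, Theorem 4.5 and Proposition 4.6

*Proof of Lemma 4.3.* The matrices $\Sigma_\nu$ form a compact convex set, so a maximizer $\Sigma$ exists. Each eigenvalue that is at least $\lambda$ contributes at least $1/2$ to (3.2), which gives the bound on $k$.

For $h\in\mathcal H_\eta$, the derivative of the objective at $\Sigma$ in the direction $hh^\top/m-\Sigma$ is nonpositive. This means that
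$$
\frac\lambda m\,h^\top(\Sigma+\lambda I)^{-2}h\le\lambda\,\mathrm{Tr}\big[\Sigma(\Sigma+\lambda I)^{-2}\big]\le N_\eta(\lambda).
$$
Since $I-P\preceq4\lambda^2(\Sigma+\lambda I)^{-2}$, the second claim follows. ∎

*Proof of Theorem 4.5.* Lemma 4.3 gives $k_*\le2N_*$, so (4.1) holds. On the event of Proposition 4.1, we show $\|v_t-h_t\|_m\le\eta$ by induction on $t$.

Suppose that this holds before time $t$. Continuing with exact feedback from time $t$ onward gives an $\eta$-run with the same $h_t$ and the same forget gates up to time $t$. Hence $h_t\in\mathcal H_\eta$, and the actual run has memory $\tau$ up to time $t$. Therefore
$$
\|v_t-h_t\|_m\le\|v_t-Ph_t\|_m+\|Ph_t-h_t\|_m\le\eta/2+2\sqrt{\lambda N}\le\eta.\qquad∎
$$

*Proof of Proposition 4.6.* We use the notation of Appendix A. On $\mathcal G$, we have $\|z_l\|_2\le2$ by (A.1). In the recursion that defines $b(\mathbf z)$, the state before each of the at most $L$ steps has modulus at most $L$. Hence $b$ is $K(L+1)^2$-Lipschitz from $\max_l\|z_l\|_2$ to $\|\cdot\|_\infty$.

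Cover the possible values of $\mathbf z$ at scale $\gamma:=\epsilon/(12K(L+1)^2)$ by at most $(1+4/\gamma)^{kL}$ points. Apply Lemma A.1 with $I=\emptyset$ to each point and each $t$, and condition on $\mathcal G$. For the stated $m^\sharp$, with probability at least $1-\beta$, we obtain $\|\Delta(b(\mathbf z))\|_2\le3\epsilon/4$ for all $\mathbf z$ and $t$. Together with (A.2), this gives the conclusion of Proposition 4.1. The induction above completes the proof. ∎

## C Proof of Theorem 4.7

Fix $k,m^\sharp\le m$, which also fixes $\sigma$. By Remark 3.1, $\mathcal R^\sharp$ is described by $d\le C(m^\sharp(k+d_x)+d_yk)$ parameters. These are the input weights, the biases, the vectors $G_{j_i}$, and the products of the recurrent and output weights with $U$. All of them lie in $[-mR,mR]$.

Take two parameter vectors in this cube at supremum distance $\gamma$, and drive both networks by the same $z_1,\dots,z_T$. Put $a:=1+d_xR+\sum_t\|z_t\|_1$. The preactivations differ by at most $\gamma a$. Since $|c_{t,j}|\le T$, the cell states differ by at most $T(T+2)\gamma a$, and the cell outputs by at most $(T+1)^2\gamma a$. Hence the conditional means of $z_t$, and the outputs $y_t$, differ by at most $Q^C\gamma a$.

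Under either network, $Ea^2\le Q^C$, and also $1/\sigma\le Q^C$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(z_t)_{t\le T}$ is at most $Q^C\gamma^2$. Pinsker's inequality and the Lipschitz continuity of $\psi$ now show that the noise-averaged loss is $Q^C$-Lipschitz in the parameters, uniformly in $(X,Y)$.

These loss functions therefore have a uniform $1/n$-net of size $Q^{Cd}$. Apply Hoeffding's inequality, with a union bound over the net and over $(k,m^\sharp)$. With probability at least $1-\beta$, every such network has $\Psi$ at most its noise-averaged training error plus $C\sqrt{d\log Q/n}$. By Theorem 4.5 and $\psi\le1$, the expectation over $J$ of the training error of $\mathcal R^\sharp$ is at most $\widehat\Psi_\eta(\widehat{\mathcal R})+\beta$. ∎

## D Realization of Ideal Gates

We describe both examples by *ideal cells*
$$
c_{t,j}=f_jc_{t-1,j}+i_{t,j}g_{t,j},\qquad h_{t,j}=o_{t,j}\tanh c_{t,j},\qquad f_j\in\{0,1\}.
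$$
The input prescribes $g_{t,j}\in[-1,1]$ and $o_{t,j}\in[0,1]$. It also prescribes either $i_{t,j}=1$ or $i_{t,j}=\mathrm{sg}(K\bar v_{t-1}+a_{t,j})$. Here $\bar v$ is the average of $v$ over a fixed set of cells, which may depend on $j$.

To obtain a standard LSTM, give each gate of each cell its own input coordinate, and put recurrent weights only in the input gates. Values in the open ranges of $\mathrm{sg}$ and $\tanh$ are realized exactly. For any given $V$, large inputs realize the extreme values to any accuracy $\gamma'$, as long as $|\bar v_t|\le V$.

Drive the LSTM and the ideal network by the same feedback with $|\bar v_t|\le V$. Since $|c_{t,j}|\le T$, their cell states and cell outputs differ entrywise by at most $\gamma:=(T+1)^2\gamma'$. We may choose $\gamma>0$ as small as we wish after all other parameters are fixed.

## E Proof of Theorem 5.1

**Construction.** In this appendix, $n:=\tau/3$. Put $\rho:=\delta/5$ and $\theta:=\rho/\sqrt n$, and take $K=1$, $V=2\sqrt{2k}$ and $\gamma\le\rho/2$.

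There are $k$ blocks, each with $M$ *sensors* ($f_j=1$) and $M$ *probes* ($f_j=0$). In each block, $\bar v$ is the average of $v$ over the sensors. Thus $\|v\|_m\le2$ implies $|\bar v|\le V$. The output has one coordinate for each block, equal to $(2k)^{-1/2}$ times the average of $v$ over its probes.

The input consists of $n$ rounds of three steps. For each round and block, draw the following variables independently:

- $p$, and $\zeta_j$ for each sensor $j$, with density $\frac12e^{-|x|}$;
- $o_j$ for each sensor $j$, uniform on $(1-\rho,1)$;
- $a$ uniform on $\{0,\log2\}$, and $B$ uniform on $(0,1)$.

Put $g_j:=\tanh(p+\rho\zeta_j)$ and $\chi_j:=\mathrm{sign}\,\zeta_j$. The gates $(i,g,o)$ are as follows.

| Step | Sensor $j$ | Probes |
|---|---|---|
| 1 | $(1,\ g_j,\ o_j)$ | $(1,\ 0,\ 0)$ |
| 2 | $(\mathrm{sg}(\bar v),\ \theta\chi_j,\ 0)$ | $(\mathrm{sg}(\bar v+a),\ B,\ 1)$ |
| 3 | $(1,\ -g_j,\ 0)$ | $(1,\ 0,\ 0)$ |

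Here $\bar v$ is the feedback produced at step 1, and we write $F:=\mathrm{sg}(\bar v)$. Let $S_j$ be the ideal state of sensor $j$ at the start of a round. The round changes it to $S_j+\theta F\chi_j$.

**Stability.** Let $\mathcal X$ be the set of these inputs for which, in every block, the $M\times n$ matrix of signs $\chi$ has operator norm at most $\sqrt{2M}$, and $\frac1M\sum_j\zeta_j^2\le4$ in every round. By the law of large numbers, we can choose $M$ so that $\Pr(\mathcal X)\ge1-\delta$. The distribution in the theorem is the law conditioned on $\mathcal X$.

On $\mathcal X$, the root mean square of the $S_j$ in a block is at most $\theta\sqrt{2n}=\sqrt2\rho$, whatever the values $F\in[0,1]$. Let $\pi(p):=\tanh\tanh p$. At step 1, the sensors satisfy
$$
|h_j-\pi(p)|\le\rho+|S_j|+\rho|\zeta_j|+\gamma,
$$
and the right-hand side has root mean square at most $\delta$ in each block. All other ideal outputs vanish, except those of the probes at step 2, which are constant in each block. This gives property 1, with the subspace of vectors that are constant on each of the $2k$ groups of cells.

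At steps 1 and 3, any two $1$-runs differ by at most $2\delta$. At step 2, an $\eta$-run differs from the exact run by at most $\frac14(\eta+2\delta)+2\gamma$, because $\mathrm{sg}$ is $\frac14$-Lipschitz. This gives property 2. Property 3 follows from the Cauchy–Schwarz inequality.

**The feedback cannot follow $p$.** We now work with the unconditioned input law and fix the seed of the rule. Fix a round and a block. Let $J'$ be the set of retained sensors in this block, and let $E'$ denote expectation given the earlier rounds.

The variable $F$ depends on $p$ and the $\zeta_j$ of the block only through $(p+\rho\zeta_j)_{j\in J'}$. Hence $E'F$ does not change if the law of $p$ is shifted by $\rho x$ and the law of each $\zeta_j$, $j\in J'$, is shifted by $-x$. Differentiating the densities at $x=0$, which is justified by dominated convergence, gives
$$
\sum_{j\in J'}E'[F\chi_j]=\rho\,E'[F\,\mathrm{sign}\,p].\tag{E.1}
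$$

Put $\Lambda:=3+\log n$, and suppose that $|S_j|>\Lambda$. At step 1, the actual state of sensor $j$ has the sign of $S_j$ and modulus at least $\Lambda-2$. Its output is therefore $\mathrm{sign}(S_j)(1-\varepsilon)o_j$, where $0\le\varepsilon\le1/n$ and $\varepsilon$ does not depend on $o_j$. Given all other variables, the law of this output is within total variation distance $\varepsilon/\rho$ of the law of $\mathrm{sign}(S_j)o_j$. If the rule received the latter value instead, $F$ would be independent of $\chi_j$. Consequently,
$$
\theta\,\big|E'[F\chi_j]\big|\le\frac\theta{n\rho}\le\frac1n\qquad\text{if }|S_j|>\Lambda.\tag{E.2}
$$

Let $\Phi$ be the odd function whose derivative equals $1$ on $[0,\Lambda]$, decreases linearly to $0$ on $[\Lambda,\Lambda+1]$, and vanishes afterwards. Then $|\Phi|\le\Lambda+1$, and
$$
\Phi(S_j+\theta F\chi_j)\ge\Phi(S_j)+\Phi'(S_j)\,\theta F\chi_j-\theta^2/2 .
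$$
By (E.1) and (E.2), the conditional expected increase of $\sum_{j\in J'}\Phi(S_j)$ in this round is at least $\theta\rho E'[F\,\mathrm{sign}\,p]-2|J'|/n$. Let $\mathrm{Av}$ denote the average over the $nk$ pairs of a round and a block. Summing the increases gives
$$
\mathrm{Av}\,E[F\,\mathrm{sign}\,p]\le\frac{(\Lambda+3)|J|}{\rho^2k\sqrt n}\le260\,c_0 .
$$

Let $F^*$ be the value of $F$ in the trained network, and let $\kappa:=E[\mathrm{sg}(\pi(p))\,\mathrm{sign}\,p]$, a positive absolute constant. On $\mathcal X$ we have $|F^*-\mathrm{sg}(\pi(p))|\le\delta$, so $E[F^*\mathrm{sign}\,p]\ge\kappa-2\delta$. For small $c_0$ and $\delta_0$, it follows that
$$
\mathrm{Av}\,E|F-F^*|\ge\kappa/2.\tag{E.3}
$$

**No readout can correct the feedback.** Fix a round and a block, and condition on all input variables except their pair $(a,B)$. This fixes $F$ and $F^*$. Up to step 2 of this round, the retained outputs depend on $(a,B)$ only through
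$$
Y:=\mathrm{sg}(\bar v+a)B/F,
$$
which equals $B$ if $a=0$, and $2B/(1+F)$ if $a=\log2$. For $y\in(0,1)$, the joint density of $(a,Y)$ at $Y=y$ is at least $1/4$ for both values of $a$.

At step 2, the probes of the trained network output $\tanh Z$ up to an error $\gamma$. In the two cases,
$$
Z=F^*Y\qquad\text{and}\qquad Z=F^*Y\,\frac{1+F}{1+F^*},
$$
respectively. Since $F^*\ge\mathrm{sg}(-1)>1/4$, these two values differ by at least $y|F-F^*|/5$ at $Y=y$. Both lie in $[0,1]$, where $\tanh'\ge2/5$. Hence every function $w$ of $Y$ satisfies, conditionally,
$$
E|w(Y)-\tanh Z|\ge\frac14\int_0^1\frac25\cdot\frac{y|F-F^*|}5\,dy=\frac{|F-F^*|}{100}.
$$

Take $w$ to be $\sqrt{2k}$ times this block's coordinate of $y_t^\sharp$ at step 2, clipped to $[-1,1]$. By the Cauchy–Schwarz inequality,
$$
\mathrm{Av}\,|w-\tanh Z|\le\min\{2,\sqrt6D\}+\gamma .
$$
Together with (E.3), this gives $E\min\{1,D\}\ge(\kappa/200-\gamma)/\sqrt6$. Conditioning on $\mathcal X$ lowers this expectation by at most $\delta$. The result is at least $c_0$ for small $c_0$ and $\delta_0$. Averaging over the seed completes the proof. ∎

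## F Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Put
$$
\Lambda:=\lceil\log\tau\rceil,\quad m:=\Big\lfloor\frac\tau{12\Lambda}\Big\rfloor,\quad s_0:=\Big\lfloor\frac{\delta^2m}{600}\Big\rfloor,\quad\vartheta:=\frac1{4s_0},\quad K:=\frac{2\Lambda}\vartheta .
$$
The hypotheses give $s_0\ge1$, $K\le\tau$ and $|J|<s_0$. Take $V:=1+\sqrt\tau$ and $\gamma:=\min\{\delta/2,\vartheta/(8mV)\}$. All cells have $f_j=1$, and the output is the average $\bar v$ over all cells. The input has three phases.

1. For $\Lambda$ steps, all cells have $(i,g,o)=(1,1,0)$.
2. The cells $j=1,\dots,m$ are tested in turn, for $4\Lambda+1$ steps each. During the test of $j$, cell $j$ has $o=1$ and all others have $o=0$. In the first step, $g=0$ for all cells. In the other steps, $i=\mathrm{sg}(K(\bar v_{t-1}-\vartheta))$, and $g$ equals $0$ for the cells before $j$, $-1$ for cell $j$, and $\vartheta$ for the cells after $j$.
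3. In the remaining steps, of which there are at least $\tau/2$, all cells have $g=0$ and $o=1$.

Let $d_j\in[0,4\Lambda]$ be the sum of the last $4\Lambda$ input gates in the test of $j$, and let $S_j:=\sum_{j'<j}d_{j'}$. During its test, the ideal state of cell $j$ decreases from $\Lambda+\vartheta S_j$ to its final value $\Lambda+\vartheta S_j-d_j$.

**Stability.** Consider any $1$-run, and call a cell *bad* if its final ideal state is below $\Lambda/2$. A bad cell has $d_j>\Lambda/2$ and $\vartheta S_j<4\Lambda$. So fewer than $8/\vartheta$ bad cells precede it, and there are at most $32s_0$ bad cells in total. In phase 3, the ideal hidden state $h^\circ$ therefore satisfies
$$
\|h^\circ-\mathbf 1\|_m^2\le128s_0/m+4e^{-2\Lambda}\le\delta^2/4 .
$$
Before phase 3, $\|h^\circ\|_m\le m^{-1/2}\le\delta/2$. Hence the LSTM is $(1,\delta)$-stable, and $\widehat y_t\ge1-\delta$ in phase 3.

**Failure of linear rules.** A linear rule has $\bar v_t=\langle w,h_t\rangle$ for a vector $w$ supported on $J$. Suppose that $D<1/4$. Then $|\bar v_t|\le V$ for all $t$. Let $h_t^\circ$ be the ideal hidden states under the same feedback, so that $|\bar v_t-\langle w,h_t^\circ\rangle|\le\gamma\|w\|_1$.

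At the first step of the test of $j$, the only nonzero entry of $h_t^\circ$ is the $j$-th, and it is at least $1/2$. Thus $|w_j|\le2V+2\gamma\|w\|_1$. Summing over $j$ gives $\|w\|_1\le4mV$. Consequently,
$$
|\bar v_t-\langle w,h_t^\circ\rangle|\le\vartheta/2\qquad\text{for all }t.\tag{F.1}
$$

Suppose that $w_j\le0$. As long as the ideal state of cell $j$ is nonnegative during its test, (F.1) gives $\bar v_t\le\vartheta/2$, so the next input gate is at most $e^{-\Lambda}\le1/m$. By induction, the state stays nonnegative and $d_j\le4\Lambda/m$. This case includes all removed cells. Hence $S_j\le4\Lambda(|J|+1)\le\Lambda/\vartheta$ for all $j$, and every test starts from a state of at most $2\Lambda$.

Now suppose that $w_j>0$ and that $w_jh_j^\circ>2\vartheta$ at the end of the test of $j$. Since the state decreases, this inequality holds throughout the test. By (F.1), all $4\Lambda$ input gates are then at least $1/2$. So $d_j\ge2\Lambda$ and the final state is nonpositive, a contradiction.

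In phase 3 we thus have $y_t^\sharp\le2\vartheta|J|+\vartheta/2\le1/2$. This gives $D\ge(1/2-\delta)/\sqrt2\ge1/4$, contrary to our assumption. ∎

For the claim after Theorem 5.2, note that the trained network has $\bar v_t\le1/m+\gamma\le\vartheta/2$ in phase 2, so it has no bad cell. Along its run, $\|\widehat h_t-\widehat h_{t,1}\mathbf 1\|_m^2$ is therefore $O(1/m)$, except during the first test, where it is at most $4$. Its time average is $O(\log\tau/\tau)$.

*Proof of Corollary 5.3.* For the first part, let $a_l$ be the infimum of $\sup_{h\in\mathcal H_1}\|h-Bh\|_m$ over matrices $B$ of rank less than $l$. Lemma 4.3 gives $a_l\le C_\alpha l^{-(\alpha-1)/2}$.

We apply Theorem 1 of [14] to the uniform measure on $[m]$. For $0<p<2$ and $r\ge2$, it states that
$$
\inf_{|J|\le Cr,\ A}\ \sup_{h\in\mathcal H_1}\|h-Ah_J\|_m\le C_p\sqrt{\log r}\,\Big(\frac1r\sum_{l\ge r}a_l^p\Big)^{1/p}.
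$$
Choose $2/(\alpha-1)<p<2$. The right-hand side is then below $\eta$ for some $r$ that depends only on $\alpha$ and $\eta$. The induction in the proof of Theorem 4.5 shows that the resulting linear rule produces an $\eta$-run.

For the second part, apply Theorem 5.2 with $\delta^2=\tau^{1-\alpha}$, which is admissible for large $\tau$. By (5.1) and $m\le\tau$, for $\lambda\le1$ we have
$$
N_1(\lambda)\le1+\min\{\tau,\delta^2/\lambda\}\le1+\tau^{1-1/\alpha}(\delta^2/\lambda)^{1/\alpha}=1+\lambda^{-1/\alpha}\le2\lambda^{-1/\alpha}.\qquad∎
$$
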